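# On Annealing Without Uphill Moves: Random-Start Local Search for Extensive Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local search algorithm that starts from a random solution, proposes $k$ random elementary moves at a time, and keeps the result only if it is better. We consider problems of size $n$ in which one move changes the cost by a bounded amount and changes the distribution of move costs by $O(1/n)$. On such problems this algorithm, which has no temperature and never goes uphill, performs simulated annealing. At solutions satisfying a regularity condition, its moves are those of an annealing chain at a self-selected temperature, up to relative entropy $O(\log k/k)$ per move. Suppose further that, down to a given temperature, move costs are nondegenerate and the Metropolis chain has no metastable set near equilibrium. Then, for a large constant $k$, a single descent reaches the equilibrium cost of any higher temperature in $O(n)$ steps, with exponentially small failure probability. In particular, it comes within $\rho n$ of the optimum in linear time, for any fixed $\rho>0$, on all bounded-degree planar or lattice problems with bounded local costs over a fixed alphabet. The constants in the running times are exponential in $k$.

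**Keywords:** Random-Start Local Search, Simulated Annealing, Gibbs Distributions, Evolutionary Algorithms, Combinatorial Optimization

## 1 Introduction

Let $\Omega$ be a finite set of feasible solutions, and let $\phi:\Omega\to\mathbb R$ be a cost to be minimized, with span $h=\max\phi-\min\phi$. The neighborhood structure is given by a symmetric stochastic matrix $Q$. An *elementary move* from $x$ leads to $y$ with probability $Q(x,y)$, and $x,y$ are *neighbors* if $Q(x,y)>0$. Let $\mu_x$ be the law of the cost change $\phi(y)-\phi(x)$ in such a move.

We call the problem *extensive*, with size $n$ and constant $L$, if:

- **(E1)** $h\le n$, and $|\phi(x)-\phi(y)|\le1$ for neighbors $x,y$;
- **(E2)** $|\Omega|\le e^{Ln}$, and each solution has at most $n^L$ neighbors;
- **(E3)** the total variation distance between $\mu_x$ and $\mu_y$ is at most $L/n$ for neighbors $x,y$.

The main examples are the *local problems*. Here $\Omega=\Sigma^n$ for a fixed alphabet of size $q\ge2$. An elementary move picks a variable uniformly and updates it according to a fixed symmetric irreducible stochastic matrix on $\Sigma$. The cost is a sum of terms, scaled so that changing one variable changes it by at most 1. The *interaction graph*, which joins variables occurring in a common term, has degree at most a constant $d$. A move affects the move costs of at most $d+1$ variables, so local problems are extensive.

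Jaillet [13] showed that, on a fixed instance, local search from repeated random starts eventually overtakes simulated annealing (see also [9]). The time at which this happens is controlled by the fraction of starts that descend to an optimum, and this fraction can be exponentially small. At reasonable running times annealing is generally expected to win, and the usual explanation is that it can go uphill.

We show that, on extensive problems, a pure descent can reproduce the effect of uphill moves. It is enough to try $k$ elementary moves at a time and accept the first improvement.

- At regular solutions (Section 1.2), this descent moves like an annealing chain, cools slowly, and is approximately in detailed balance (Theorem 1).
- If move costs are nondegenerate and the Metropolis chain has no metastable set near equilibrium, one descent follows the Gibbs distributions and reaches the equilibrium cost in linear time (Theorem 2, our main result).
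- On planar and lattice local problems it is a linear-time additive approximation scheme, with no further hypothesis (Theorem 3).
- It can succeed even when descent by elementary moves falls into a bad solution that cannot be improved by changing any $n/4$ variables (Theorem 4).

The reason is that the $k$ moves of a proposal are nearly independent. Conditioning their total cost to be negative tilts each of them by a Boltzmann factor, so that each move uses the others as a heat bath. The difficulty is that the temperature depends on the current solution, and that the errors in this picture must not accumulate over a whole run.

The results concern target costs, not exact optima. The factor $e^{O(k)}$ in the running time is large, and we do not claim that descent is faster than annealing in practice.

### 1.1 Random descent

The algorithm has two parameters, the length $k$ of a proposal and the number $N$ of proposals.

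**procedure** $\mathcal{RD}(k,N)$;
**begin**
  draw $x$ uniformly from $\Omega$;
  **repeat** $N$ times
    obtain $y$ from $x$ by $k$ successive random elementary moves;
    **if** $\phi(y)<\phi(x)$ **then** $x:=y$;
  **return** $x$;
**end.**

This is one start of the algorithm of [13], with the $k$-move neighborhood and the rule of moving to the first improvement found. The intermediate solutions of a proposal are never evaluated, and costs are used only through comparisons. We write $A(x)$ for the probability that a proposal from $x$ is accepted.

### 1.2 Simulated annealing

For an inverse temperature $\beta\ge0$, let $\pi_\beta(x)\propto e^{-\beta\phi(x)}$ be the Gibbs distribution, and let $\bar\phi(\beta)$ be its mean cost. Simulated annealing [15] runs a chain that is reversible for $\pi_\beta$ while slowly raising $\beta$. The usual choice is the Metropolis chain
$$P_\beta(x,y)=Q(x,y)\min\{1,e^{-\beta(\phi(y)-\phi(x))}\}\qquad(y\ne x).$$
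Another standard choice (see [22]) is the continuous-time chain with rates $Q(x,y)e^{-\beta(\phi(y)-\phi(x))/2}$. Its successive moves have the kernel
$$R_\beta(x,y)=\frac{Q(x,y)e^{-\beta(\phi(y)-\phi(x))/2}}{m_x(\beta)},\qquad m_x(\beta)=\int e^{-\beta u/2}\mu_x(du).$$

Fix $\beta_1>0$ and $\sigma\in(0,1]$. Let $\beta(x)$ be the smallest minimizer of $m_x$ on $[0,\beta_1]$, and put $a(x)=m_x(\beta(x))$. This is the minimum probability flow estimate [20] of the inverse temperature of $x$. We call $x$ *regular* if $\operatorname{Var}\mu_x\ge\sigma$ and $\beta(x)<\beta_1$. *Self-tuned annealing* is the chain
$$R(x,y)=R_{\beta(x)}(x,y).$$

Earlier comparisons of annealing with pure descent stress their differences. Either can be exponentially faster than the other [14], and the time to cross a single valley is governed by its depth for the one and by its width for the other [19]. Approximation schemes by blind descent are rare; see the discussion in [8]. The best known one, for matchings [10], takes polynomial time with a degree that grows with the accuracy. The same is true of planar local search schemes such as [5], which rest on the quality of local optima. Linear-time schemes that exploit planarity explicitly are classical [2].

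The ideas closest to ours are the Gibbs conditioning principle [7] and Creutz's microcanonical simulation [6], in which an auxiliary energy store pays for uphill moves. In continuous spaces, Whitelam et al. [21] relate descent by small Gaussian mutations to noisy gradient descent. Approximate stationarity of slowly mixing reversible chains is studied in [11, 17]. We know of no earlier theorem showing that a pure descent follows the Gibbs distributions.

### 1.3 Notions of success and metastability

An annealing run that is in equilibrium at $\beta_0$ has mean cost $\bar\phi(\beta_0)$. We say that the descent succeeds if it reaches a cost at most $\bar\phi(\beta_0)$. A proposal takes $k$ elementary moves and one comparison, and we assume, as in [13], that a random initial solution is available.

For a nonempty $B\subseteq\Omega$, let
$$\Phi_\beta(B)=\frac1{\pi_\beta(B)}\sum_{x\in B,\,y\notin B}\pi_\beta(x)P_\beta(x,y)$$
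be the rate at which the Metropolis chain leaves $B$. We use two conditions, each required for all $\beta\in[0,\beta_1]$.

> **(N)** $\pi_\beta\{x:\operatorname{Var}\mu_x<\sigma\}\le e^{-\sigma n}$.
>
> **(M)**$_{\delta,\varepsilon,\gamma}$ If $e^{-\delta n}\le\pi_\beta(B)\le e^{-\varepsilon n}$, then $\Phi_\beta(B)\ge\gamma$.

Condition (N) is a nondegeneracy condition, and it holds for all local problems whose span is of order $n$ (Lemma 4). Condition (M) excludes metastable sets near equilibrium. It says nothing about sets of probability below $e^{-\delta n}$, so the chain may still mix very slowly from a bad start. Conditions of this kind, namely $s$-conductance bounds [18] and weak Poincaré inequalities [12], are those under which annealing is proved to stay in equilibrium.

For local problems, (M) follows from a statement about the behavior of the Metropolis chain itself. Let $W$ be the transport distance between laws on $\Sigma^n$, that is, the least expected Hamming distance over all couplings. A family of local problems is *self-correcting down to* $\beta_1$ if there is $\delta>0$ such that, for every $\eta>0$, there is $T$ with the following property.

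> For large $n$, all $\beta\in[0,\beta_1]$ and all $B$ with $\pi_\beta(B)\ge e^{-\delta n}$, the Metropolis chain started from $\pi_\beta(\cdot\mid B)$ has, at some time $t\le Tn$, a law within $W$-distance $\eta n$ of $\pi_\beta$.

We also allow the heat-bath chain in this definition. That chain resamples a random variable from its conditional law under $\pi_\beta$.

## 2 Analysis of the algorithms

Throughout, the problem is extensive and $K=e^{\beta_1/2}$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $L,\sigma,\beta_1$. We take $n$ large and $k_0\le k\le n^{1/3}$, where $k_0$ is a large constant.

For $\beta\in[0,\beta_1]$ we have $1/K\le m_x(\beta)\le K$ and $|m_x'(\beta)|\le K$. Also $1/K\le a(x)\le1$. If $z$ is within $k$ moves of $x$, then (E3) gives
$$|m_z(\beta)-m_x(\beta)|\le KLk/n,\qquad |m'_z(\beta)-m'_x(\beta)|\le KLk/n.\tag{1}$$
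If $\operatorname{Var}\mu_x\ge\sigma$, then $m_x''\ge\sigma/(4K)$. Since $\beta(x)$ minimizes $m_x$ on $[0,\beta_1]$, it follows that
$$m_x'(\beta)(\beta-\beta(x))\ge\frac{\sigma}{4K}(\beta-\beta(x))^2.\tag{2}$$
Finally, for any path $z_0,\dots,z_k$ with cost change $S=\phi(z_k)-\phi(z_0)$,
$$\prod_{i<k}Q(z_i,z_{i+1})=e^{\beta S/2}\prod_{i<k}m_{z_i}(\beta)R_\beta(z_i,z_{i+1}).\tag{3}$$
When the path starts at $x$ and $\beta=\beta(x)$, the product of the $k$ factors $m_{z_i}(\beta)$ lies between $a(x)^k/2$ and $2a(x)^k$. This follows from (1), because $k^2/n\to0$.

### 2.1 Descent as annealing

The first lemma is a tilting estimate in the manner of Bahadur and Rao [1].

**Lemma 1** *A proposal from a regular solution $x$ lowers the cost by at least 1 with probability at least $a(x)^k/(C\sqrt k)$. In particular,*
$$A(x)\ge\frac{a(x)^k}{C\sqrt k}\ge e^{-Ck}.\tag{4}$$

**Proof:** Put $\beta=\beta(x)$. Let $U_1,\dots,U_k$ be independent with law $e^{-\beta u/2}\mu_x(du)/a(x)$. Their mean is $\bar u=-2m_x'(\beta)/a(x)$. Since $\beta<\beta_1$, either $\bar u=0$, or $\beta=0$ and $\bar u\le0$. Their variance $s^2$ lies in $[\sigma/K,1]$, and $E|U_1-\bar u|^3\le2s^2$.

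By the Berry–Esseen theorem, the distribution function of $\sum U_i$ differs from the corresponding normal one by at most $2/(s\sqrt k)$. Let $I=[k\bar u-22,\,k\bar u-1]$, and take $k_0$ so large that $s\sqrt k\ge22$. The standard normal density exceeds $0.24$ on $[-1,1]$, so
$$P\Big(\sum U_i\in I\Big)\ge\frac{21\cdot0.24-4}{s\sqrt k}\ge\frac1{\sqrt k}.$$

Now run $R_\beta$ for $k$ steps from $x$. By (E3), the conditional law of each cost increment is within $Ck/n$ of the law of $U_1$ in total variation. The increments can therefore be coupled to equal the $U_i$, except with probability $Ck^2/n\le1/(2\sqrt k)$. Hence $S\in I$ with probability at least $1/(2\sqrt k)$ under $R_\beta$.

On this event $S\le-1$, and $e^{\beta S/2}\ge K^{-22}$ because $\beta\bar u=0$. Summing (3) over these paths gives the claim. $\square$

**Theorem 1**

*(a) From a regular solution, the law of the path of the next accepted proposal is at most $C\sqrt k$ times the law of $k$ steps of self-tuned annealing. In particular, the relative entropy of the first law with respect to the second is at most $\frac12\log k+C$.*

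*(b) Let $F(x,y)=-F(y,x)$ with $|F|\le1$, and put $\bar F(x)=\sum_yR(x,y)F(x,y)$. Run the descent from any solution until $j$ proposals have been accepted, and join their paths into $z_0,\dots,z_\ell$, where $\ell=jk$. With probability at least $1-e^{-n}$, either the descent first reaches a solution that is not regular, or*
$$\Big|\frac1\ell\sum_{i<\ell}\bar F(z_i)\Big|+\Big|\frac1\ell\sum_{i<\ell}F(z_i,z_{i+1})\Big|\le C\sqrt{\frac{\log k}k+\frac n\ell}.\tag{5}$$

**Proof:** Let $x$ be regular and let $z$ be within $k$ moves of it. Write $\beta=\beta(x)$ and $\beta'=\beta(z)$. We have $m_z'(\beta')(\beta'-\beta)\le0$, so (2) and (1) give
$$\frac\sigma{4K}(\beta'-\beta)^2\le\big(m_x'(\beta')-m_z'(\beta')\big)(\beta'-\beta)\le\frac{KLk}n|\beta'-\beta|.$$
Thus $|\beta'-\beta|\le Ck/n$. Since $|\partial_\beta\log R_\beta|\le1$ on pairs of neighbors, replacing $R_\beta$ by $R$ along a path of $k$ moves from $x$, in either direction, changes its probability by a factor of at most 2.

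A path with $S<0$ is the next accepted one with probability $\prod_iQ(z_i,z_{i+1})/A(x)$. Apply (4), and apply (3) both to the path and to its reversal. This probability is then at most each of
$$C\sqrt k\prod_{i<k}R(z_i,z_{i+1})\qquad\text{and}\qquad C\sqrt k\,K^{-S}\prod_{i<k}R(z_{i+1},z_i).\tag{6}$$
The first bound is (a).

For (b), put
$$M=\sum_{i<\ell}\big(F(z_i,z_{i+1})-\bar F(z_i)\big),\qquad M'=\sum_{i<\ell}\big(F(z_{i+1},z_i)-\bar F(z_{i+1})\big).$$
Under the chain $R$, from any start, $P(|M|>\eta\ell)\le2e^{-\eta^2\ell/2}$ by the Azuma–Hoeffding inequality. The same holds for $M'$ when the path is generated by $R$ backwards from any $z_\ell$.

Multiply the bounds (6) over the $j$ proposals. The total decrease in cost is at most $n$, and there are at most $e^{Ln}$ choices of $z_\ell$. So the probability that all $j$ proposals start at regular solutions and $\max(|M|,|M'|)>\eta\ell$ is at most
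$$4e^{Ln}K^n(C\sqrt k)^je^{-\eta^2\ell/2}.$$
This is at most $e^{-n}$ when $\eta^2$ is a large constant times $(\log k)/k+n/\ell$.

By antisymmetry, $M+M'=-2\sum_{i<\ell}\bar F(z_i)+\bar F(z_0)-\bar F(z_\ell)$. If $|M|,|M'|\le\eta\ell$, the two sums in (5) are therefore at most $\eta\ell+1$ and $2\eta\ell+1$ in absolute value. $\square$

Taking $F(x,y)=\phi(y)-\phi(x)$ on neighbors shows that the cooling is slow when $k$ is large. Taking $F=1$ on one class of moves and $F=-1$ on their reversals shows that the two flows, computed with Boltzmann rates, nearly cancel. This is detailed balance on average along the run.

### 2.2 Descent stays in equilibrium

We first show that $\beta(x)$ measures the true temperature of a Gibbs sample. The proof is Chatterjee's exchangeable pair argument [4], and it needs no mixing assumption.

**Lemma 2** *For $\beta\in[0,\beta_1]$ and $\tau>0$,*
$$\pi_\beta\{x:\operatorname{Var}\mu_x\ge\sigma,\ |\beta(x)-\beta|>\tau\}\le2e^{-c\tau^2n}.$$

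**Proof:** Write $\pi=\pi_\beta$, and let $\Gamma(x,y)=Q(x,y)\sqrt{\pi(x)\pi(y)}$. This matrix is symmetric, and $\sum_y\Gamma(x,y)=\pi(x)m_x(\beta)\le K\pi(x)$. The function $\psi(x)=m_x'(\beta)$ satisfies
$$\pi(x)\psi(x)=\tfrac12\sum_y\Gamma(x,y)(\phi(x)-\phi(y)).$$
For $G(t)=\sum_x\pi(x)e^{t\psi(x)}$, symmetry gives
$$G'(t)=\tfrac14\sum_{x,y}\Gamma(x,y)(\phi(x)-\phi(y))\big(e^{t\psi(x)}-e^{t\psi(y)}\big).$$
We have $|\psi(x)-\psi(y)|\le KL/n$ for neighbors, and $|e^u-e^v|\le|u-v|(e^u+e^v)/2$. Hence $|G'(t)|\le|t|K^2LG(t)/(4n)$, and so $G(t)\le\exp(t^2K^2L/(8n))$.

Markov's inequality now gives $\pi\{|\psi|>u\}\le2\exp(-2nu^2/(K^2L))$. By (2), the event in the lemma implies $|\psi|>\sigma\tau/(4K)$. $\square$

The next lemma turns (M), which concerns the Metropolis chain, into a statement about the unbiased walk $Q$ used for proposals. Norms and inner products refer to counting measure on $\Omega$.

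**Lemma 3** *Assume* (M)$_{\delta,\varepsilon,\gamma}$ *with $\gamma\le1$, and put $\lambda=\gamma^2/(16K)$. Let $\beta\in[0,\beta_1]$ and $a\in[1/K,1]$. Let $V\subseteq\Omega$, and let $V^+$ be the set of solutions within $k$ moves of $V$. Suppose that*
$$\pi_\beta(V^+)\le e^{-\varepsilon n},\qquad m_z(\beta)\le a+\lambda\quad(z\in V^+).$$
*If $f$ is supported on $V$ and $f^2\le e^{\delta n/2}\pi_\beta$ pointwise, then*
$$\|Q^if\|\le(a-\lambda)^i\|f\|+e^{Ck-\delta n/4}\qquad(i\le k).$$

**Proof:** Write $\pi=\pi_\beta$ and $r=a-\lambda$, so that $1/(2K)\le r\le1$. Let $u$ be supported on $V^+$. Put $g=|u|/\sqrt\pi$ and
$$\mathcal E=\tfrac12\sum_{x,y}\pi(x)P_\beta(x,y)(g(x)-g(y))^2.$$

We begin with the usual proof of Cheeger's inequality. By (M), the flow out of any $B\subseteq V^+$ is at least $\gamma(\pi(B)-e^{-\delta n})$. Apply this to the sets $\{g^2>t\}$, integrate over $0<t<\max g^2$, and use Cauchy–Schwarz:
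$$\gamma\big(\|u\|^2-e^{-\delta n}\max g^2\big)\le\tfrac12\sum_{x,y}\pi(x)P_\beta(x,y)|g(x)^2-g(y)^2|\le\sqrt{2\mathcal E}\,\|u\|.$$
If $\|u\|^2\ge2e^{-\delta n}\max g^2$, this gives $\mathcal E\ge\gamma^2\|u\|^2/8$. So in every case
$$\mathcal E\ge2\lambda\big(\|u\|^2-2e^{-\delta n}\max g^2\big).$$

With $\Gamma$ as in Lemma 2, we have $\Gamma(x,y)\ge\pi(x)P_\beta(x,y)$ for $x\ne y$. Therefore
$$|\langle u,Qu\rangle|\le\sum_{x,y}\Gamma(x,y)g(x)g(y)=\sum_xm_x(\beta)u(x)^2-\tfrac12\sum_{x,y}\Gamma(x,y)(g(x)-g(y))^2$$
is at most $(a+\lambda)\|u\|^2-\mathcal E$. We conclude that
$$|\langle u,Qu\rangle|\le r\|u\|^2+e^{-\delta n}\max(u^2/\pi).\tag{7}$$

Let $f_i=Q^if$. Since $(Q\sqrt\pi)(x)=m_x(\beta)\sqrt{\pi(x)}$, we have $|f_i|\le K^ie^{\delta n/4}\sqrt\pi$. For $i<k$ put $v=f_{i+1}/r$. The functions $f_i\pm v$ are supported on $V^+$ and bounded by $e^{Ck+\delta n/4}\sqrt\pi$. By (7),
$$4r\|v\|^2=\langle f_i+v,Q(f_i+v)\rangle-\langle f_i-v,Q(f_i-v)\rangle\le2r\big(\|f_i\|^2+\|v\|^2\big)+e^{Ck-\delta n/2}.$$
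Hence $\|f_{i+1}\|=r\|v\|\le r\|f_i\|+e^{Ck-\delta n/4}$, and the lemma follows by iteration. $\square$

We now come to the main result.

**Theorem 2** *Fix $L,\sigma,\delta$ and $0<\beta_0<\beta_1$. There are $\varepsilon_0,C>0$, depending only on these, such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$ and all large $n$. Consider an extensive problem satisfying* (N) *and* (M)$_{\delta,\varepsilon,\gamma}$ *for some $\gamma\in(0,1]$, and run $\mathcal{RD}(k,N)$ with*
$$C\gamma^{-2}\log(2/\gamma)\le k\le n^{1/3},\qquad N=\lceil ne^{Ck}\rceil.$$

*(a) With probability at least $1-e^{-\varepsilon n/2}$, the descent reaches a cost at most $\bar\phi(\beta_0)$, and all the solutions it holds before then are regular.*

*(b) For $\beta\in[0,\beta_0]$, let $X_\beta$ be the first solution held whose cost is at most $\bar\phi(\beta)$. For every $B\subseteq\Omega$,*
$$P(X_\beta\in B)\le e^{9\varepsilon n}\pi_\beta(B)+e^{-\varepsilon n/2}.$$

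When $\gamma$ is a constant, so is $k$, and the running time is linear. If (M) holds for arbitrarily small $\varepsilon$, part (b) says that, for large $k$, the descent avoids any event that is exponentially unlikely in equilibrium.

**Proof:** Constants may now depend also on $\delta$ and $\beta_0$. Note that $k\log n=o(n)$ and $N=e^{o(n)}$.

*Step 1: a reference weight.* Let
$$w(x)=\max_{0\le\beta\le\beta_1}\pi_\beta(x),$$
and let $b(x)$ be a maximizing value of $\beta$. The weight $w(x)$ is a nonincreasing function of $\phi(x)$. The function $\beta\mapsto\log\pi_\beta(x)$ is concave, with derivative $\bar\phi(\beta)-\phi(x)\in[-n,n]$. In particular $b(x)\le\beta_0$ whenever $\phi(x)>\bar\phi(\beta_0)$.

Put $\tau=\min\{\delta/8,(\beta_1-\beta_0)/2\}$. A solution with $\phi(x)>\bar\phi(\beta_0)$ is called *good* if $\operatorname{Var}\mu_x\ge\sigma$ and $|\beta(x)-b(x)|\le\tau$, and *bad* otherwise. Good solutions are regular.

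For a bad $x$, let $\beta$ be $b(x)$ rounded down to a multiple of $1/n$. Then $w(x)\le e\,\pi_\beta(x)$, and either $\operatorname{Var}\mu_x<\sigma$ or $|\beta(x)-\beta|>\tau/2$. Summing (N) and Lemma 2 over the $O(n)$ values of $\beta$ gives
$$w(\text{bad})\le e^{-6\varepsilon_0n}\tag{8}$$
for a suitable constant $\varepsilon_0\le\min\{1,\delta/64\}$.

*Step 2: a stopped chain.* Let $Y_j$ be the solution after $j$ accepted proposals, with no limit on the number of proposals. We define a stopping rule and measures $\nu_j$ recursively. Put
$$\nu_j(x)=P(Y_j=x,\text{ not stopped before }j).$$
Say that an *accident* occurs at $j$ if the chain has not stopped before $j$, and either $Y_j$ is bad or $\nu_j(Y_j)>e^{8\varepsilon n}w(Y_j)$. We stop at $j$ if there is an accident or if $\phi(Y_j)\le\bar\phi(\beta_0)$.

Let $f_j=\nu_j/\sqrt w$. We claim that
$$\|f_j\|\le e^{2\varepsilon n}\quad\text{for all }j.\tag{9}$$
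Since $\nu_0=\pi_0\le w$, we have $\|f_0\|\le1$.

Let $\tilde f_j$ be the restriction of $f_j$ to the solutions at which the chain continues. An accepted proposal leads from $x$ to $y$ with probability at most $Q^k(x,y)/A(x)$, and it has $w(y)\ge w(x)$. Hence, pointwise,
$$f_{j+1}\le Q^k(\tilde f_j/A).\tag{10}$$

Call a solution in the support of $\tilde f_j$ *light* if $\nu_j\le e^{2\varepsilon n}w$ there, and *heavy* otherwise. The light part of $\tilde f_j$ has norm at most $e^{\varepsilon n}$. By (4) and $\|Q\|\le1$, its contribution to (10) has norm at most $e^{Ck+\varepsilon n}$.

*Step 3: the heavy part contracts.* The heavy solutions have total $w$-weight at most $e^{-2\varepsilon n}$. Let $\lambda$ be as in Lemma 3, and put $\kappa=\min\{\tau,\lambda/(2+2K)\}$. Partition the heavy solutions into at most $C\lambda^{-2}$ cells, on each of which $\beta(x)$ and $a(x)$ vary by at most $\kappa$.

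Fix a cell $V$. Choose $x_*\in V$ minimizing $a(\cdot)$, and put $a=a(x_*)$ and $\beta=\beta(x_*)$. We check the three hypotheses of Lemma 3 for $f=f_j\mathbf 1_V$.

First, $\pi_\beta(V)\le w(V)\le e^{-2\varepsilon n}$. By (E1) and (E2),
$$\pi_\beta(V^+)\le(n^L+1)^ke^{\beta_1k}\pi_\beta(V)\le e^{-\varepsilon n}.$$

Second, if $z$ is within $k$ moves of $x\in V$, then (1) gives
$$m_z(\beta)\le a(x)+K\kappa+KLk/n\le a+\lambda.$$
Here we used $1/\lambda\le16Kk$ and $k^2/n\to0$.

Third, every $x\in V$ is good, so $|b(x)-\beta|\le2\tau$ and $w(x)\le e^{2\tau n}\pi_\beta(x)$. Since the chain continues at $x$,
$$\frac{f_j(x)^2}{\pi_\beta(x)}=\Big(\frac{\nu_j(x)}{w(x)}\Big)^2\frac{w(x)}{\pi_\beta(x)}\le e^{(16\varepsilon+2\tau)n}\le e^{\delta n/2}.$$

By (4), $A\ge a^k/(C\sqrt k)$ on $V$. Lemma 3 therefore bounds the norm of the contribution of $V$ to (10) by
$$C\sqrt k\,a^{-k}\big((a-\lambda)^k\|f_j\|+e^{Ck-\delta n/4}\big)\le C\sqrt k\,e^{-\lambda k}\|f_j\|+e^{Ck-\delta n/4}.$$
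The lower bound on $k$ in the theorem ensures that $C\lambda^{-2}\sqrt k\,e^{-\lambda k}\le1/2$. Summing over the cells and adding the light part, we obtain
$$\|f_{j+1}\|\le\tfrac12\|f_j\|+e^{Ck+\varepsilon n}+1.$$
This proves (9).

*Step 4: conclusion.* By Cauchy–Schwarz, (8) and (9), we have $\nu_j(\text{bad})\le e^{-\varepsilon n}$. Also
$$\nu_j\{\nu_j>e^{8\varepsilon n}w\}\le e^{-8\varepsilon n}\|f_j\|^2\le e^{-4\varepsilon n}.$$
So the probability of an accident at some $j\le N$ is at most $2(N+1)e^{-\varepsilon n}$.

Until the chain stops, each proposal lowers the cost by at least 1 with conditional probability at least $p=e^{-Ck}$, by Lemma 1. This can happen at most $n$ times. Choose the constant in $N$ so that $Np\ge4(n+1)$. By Chernoff's bound, the chain then stops within $N$ proposals, except with probability $e^{-n}$. The two exceptional events together have probability at most $e^{-\varepsilon n/2}$, which proves (a).

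Outside these events, $X_\beta=Y_j$ for some $j\le N$, the chain has not stopped before $j$, and $\nu_j(Y_j)\le e^{8\varepsilon n}w(Y_j)$. Write $x=Y_j$. If $j=0$, then $\phi(x)\le\bar\phi(\beta)$, and concavity gives $\nu_0(x)=\pi_0(x)\le\pi_\beta(x)$. If $j\ge1$, then $0\le\bar\phi(\beta)-\phi(x)\le k$, and concavity gives $w(x)\le e^{\beta_1k}\pi_\beta(x)$. Summing over $j$ and over $x\in B$,
$$P(X_\beta\in B)\le\big(1+Ne^{8\varepsilon n+\beta_1k}\big)\pi_\beta(B)+e^{-\varepsilon n/2},$$
which proves (b). $\square$

**Remark.** Part (a) remains true if ties are accepted, since the proof used only (4) and the inequality $w(y)\ge w(x)$. It also remains true if the number of moves in a proposal is Poisson with mean $k\le n^{1/3}/3$. Indeed, averaging Lemma 1 over the lengths between $k_0$ and $2k$ replaces its bound by $e^{-k(1-a(x))}/(C\sqrt k)$. Apply Lemma 3 with radius $3k$. Lengths above $3k$ have probability at most $e^{-k}$, so the factor $(a-\lambda)^k$ is replaced by $2e^{-k(1-a+\lambda)}$. The ratio in Step 3 is again $C\sqrt k\,e^{-\lambda k}$, and the rest is unchanged.

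For bit flips on $\{0,1\}^n$, this variant flips each bit independently with probability $(1-e^{-2k/n})/2\sim k/n$. It is the standard (1+1) evolutionary algorithm, to which Theorem 3 below therefore also applies.

### 2.3 Local problems

Constants may now depend also on the alphabet, its transition matrix, and $d$. For $\beta\le\beta_1$, every assignment to a set of $s$ variables has $\pi_\beta$-probability at least $(qe^{\beta_1})^{-s}$, given the other variables. We use this repeatedly.

**Lemma 4** *For every $\rho>0$ there is $\sigma>0$ such that, for large $n$, every local problem with $h\ge\rho n$ satisfies* (N).

**Proof:** Let $I_i\le1$ be the largest cost change of an elementary move at variable $i$. Any solution can be turned into any other with at most $q$ moves per variable, so $\sum_iI_i\ge\rho n/q$. Hence at least $\rho n/(2q)$ variables have $I_i\ge\rho/(2q)$. Among them choose $\Omega(n)$ variables whose closed neighborhoods in the interaction graph are disjoint.

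For each chosen variable $i$, some assignment to its closed neighborhood allows a move at $i$ that raises the cost by at least $\rho/(2q)$. Reversing that move gives an assignment that allows an equal decrease. Each of the two has conditional probability at least $(qe^{\beta_1})^{-d-1}$.

By stochastic domination and Chernoff's bound, both kinds of assignment occur at $\Omega(n)$ chosen variables, except with probability $e^{-\Omega(n)}$. In that case $\mu_x$ gives mass bounded below to each of $[\rho/(2q),1]$ and $[-1,-\rho/(2q)]$. Its variance is then bounded below. $\square$

For a set $S$ of variables, an *$S$-fiber* is a class of solutions that agree outside $S$. Let $\partial_S(B)$ be the probability, under $\pi_\beta(\cdot\mid B)$, that the $S$-fiber of the solution is not contained in $B$. If $S_1,S_2,\dots$ are disjoint and have size at most $s$, then
$$\sum_l\partial_{S_l}(B)\le C_s\,n\,\Phi_\beta(B).\tag{11}$$
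To see this, note that a fiber meeting both $B$ and its complement contains an elementary move out of $B$, by irreducibility. The flow along this move is at least $1/(C_sn)$ times the probability of the fiber. Different fibers, and different sets $S_l$, give different moves.

**Lemma 5** *If a family of local problems is self-correcting down to $\beta_1$ with constant $\delta$, then for every $\varepsilon>0$ there is $\gamma>0$ such that* (M)$_{\delta,\varepsilon,\gamma}$ *holds for large $n$.*

**Proof:** Let $e^{-\delta n}\le\pi_\beta(B)\le e^{-\varepsilon n}$, and let $g$ be the Hamming distance to $B$. For $\eta$ small in terms of $\varepsilon$,
$$\pi_\beta\{g\le4\eta n\}\le e^{-\varepsilon n}\sum_{i\le4\eta n}\binom ni(qe^{\beta_1})^i\le\frac12.$$
So $g$ has mean at least $2\eta n$ under $\pi_\beta$. Let $\nu=\pi_\beta(\cdot\mid B)$, and let $P$ be the Metropolis or heat-bath kernel. Self-correction gives $\nu(P^tg)\ge\eta n$ for some $t\le Tn$, whereas $\nu(g)=0$.

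Couple two copies of the chain that differ in one variable, using the same random choices. Their distance can grow only if that variable or an adjacent one is selected, and then only by 1. Hence the Lipschitz constant of $P^ig$ is at most $(1+(d+1)/n)^i\le e^{(d+1)T}$ for $i\le Tn$.

For any function $u$, the moves inside $B$ cancel in $\nu(Pu-u)$, by reversibility. So $\nu(Pu-u)$ is at most the Lipschitz constant of $u$ times the probability of leaving $B$ in one step. This probability is $\Phi_\beta(B)$ for the Metropolis chain. For the heat-bath chain it is at most $n^{-1}\sum_i\partial_{\{i\}}(B)\le C\Phi_\beta(B)$, by (11).

Telescoping over $u=P^ig$ for $i<t$ gives $\eta n\le CTn\,e^{(d+1)T}\Phi_\beta(B)$. $\square$

A class of graphs is *hyperfinite* if for every $\eta>0$ there is $s$ such that each graph in the class splits into components of size at most $s$ after a fraction at most $\eta$ of its vertices is deleted. Planar graphs form such a class [16]. So do the finite subgraphs of a lattice $\mathbb Z^D$, as one sees by deleting a randomly shifted grid of hyperplanes. The next lemma is a quantitative form of Holley's free energy argument [11].

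**Lemma 6** *For local problems whose interaction graphs lie in a hyperfinite class, and for all $\beta_1,\delta,\varepsilon>0$, condition* (M)$_{\delta,\varepsilon,\gamma}$ *holds with some $\gamma>0$ independent of the instance.*

**Proof:** Put $\alpha=\beta_1+\log q$. Delete a set $U$ of at most $\varepsilon n/(2\alpha)$ variables, leaving components $S_1,S_2,\dots$ of size at most $s$. Let $0<\pi_\beta(B)\le e^{-\varepsilon n}$ and $\nu=\pi_\beta(\cdot\mid B)$. The relative entropy of $\nu$ with respect to $\pi_\beta$ is $-\log\pi_\beta(B)\ge\varepsilon n$.

Expand it by the chain rule, revealing $U$ first and then the components in turn. The term for $U$ is at most $\alpha|U|\le\varepsilon n/2$.

Given the values on $U$, the components are independent under $\pi_\beta$. By convexity, the term for $S_l$ is therefore at most the $\nu$-average of the relative entropy between the two conditional laws on an $S_l$-fiber. That relative entropy equals $-\log\pi_\beta(B\mid\text{fiber})$. It is zero if the fiber lies in $B$, and at most $\alpha s$ otherwise. By (11),
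$$\frac{\varepsilon n}2\le\alpha s\sum_l\partial_{S_l}(B)\le\alpha sC_s\,n\,\Phi_\beta(B).\qquad\square$$

**Theorem 3** *Consider a family of local problems, and fix $\rho>0$.*

*(a) Suppose that $h\ge\rho n$ and that the family is self-correcting down to $\beta_1$. For every $\beta_0\in(0,\beta_1)$ and every large enough constant $k$, random descent reaches a cost at most $\bar\phi(\beta_0)$ within $O(n)$ proposals, with probability $1-e^{-\Omega(n)}$.*

*(b) Suppose that the interaction graphs lie in a hyperfinite class. For every large enough constant $k$, random descent reaches a cost at most $\min\phi+\rho n$ within $O(n)$ proposals, with probability $1-e^{-\Omega(n)}$.*

**Proof:** Part (a) follows from Lemmas 4 and 5 and Theorem 2 with $\varepsilon=\varepsilon_0$.

In (b) there is nothing to prove if $h\le\rho n$. Otherwise take $\beta_0=(\log q)/\rho$, $\beta_1=\beta_0+1$ and $\delta=1$. By Lemmas 4 and 6, Theorem 2 applies. Since $\pi_\beta(x)\le e^{-\beta(\phi(x)-\min\phi)}$, the quantity $\beta_0(\bar\phi(\beta_0)-\min\phi)$ is at most the entropy of $\pi_{\beta_0}$, and hence at most $n\log q$. Thus $\bar\phi(\beta_0)\le\min\phi+\rho n$. $\square$

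Part (b) covers NP-hard problems such as bounded-degree planar Max-2-SAT and the three-dimensional spin glass with bounded couplings. Note that a proposal selects two equal or adjacent variables with probability $O(k^2/n)$. Over the whole run, the expected number of such proposals is bounded. So the descent does not succeed by guessing coordinated local changes. It crosses barriers one variable at a time, paying for each uphill change with downhill changes elsewhere.

Our last result shows that the guarantee cannot be explained by the quality of the local optima of the larger neighborhood.

**Theorem 4** *For every $\rho>0$ there is a family of problems with $n$ variables and $\min\phi=0$, which are local after the cost is divided by a constant, such that each of the following holds with probability $1-e^{-\Omega(n)}$.*

*(a) For a large constant $k$, random descent reaches a cost at most $\rho n$ within $O(n)$ proposals.*

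*(b) A descent by single elementary moves from a random start, whatever its rule for choosing among improving moves, stops at a solution of cost at least $n$. No path of nonincreasing cost from that solution, whose steps each change at most $n/4$ variables, reaches a cost below $n$.*

**Proof:** Take cubic graphs in which every set of $s\le n/2$ vertices has at least $\xi s$ outgoing edges, for a constant $\xi\in(0,1]$; these exist by [3]. Put $J=2/\xi$ and $M=\lceil48J\rceil$.

The alphabet is $\{t\}\cup H\cup G$, where $|H|=M|G|$. The value $t$ is joined to every value in $H$, and one value $h_0\in H$ is joined to every value in $G$. Each of these transitions has probability $1/q$ in both directions, and the remaining probability is on the diagonal.

A vertex costs $0$ if its value is in $G$, $1$ if it is $t$, and $2+3J$ if it is in $H$. An edge costs $J$ if exactly one endpoint has value $t$. The minimum cost is $0$, and the span is at least $n$. We keep these units, since rescaling the cost only rescales $\beta$.

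For (a), condition on the neighbors of a vertex. Under $\pi_\beta$ it has value $t$ with probability at most $e^{3J\beta}/|G|$, and a value in $H$ with probability at most $Me^{-(2+3J)\beta}$. Choose $\beta_0$ large, put $\beta_1=\beta_0+1$, and then choose $|G|$ large. We can thus ensure that $\bar\phi(\beta_0)\le\rho n$, and that the conditional probability of $t$ is at most $1/6$ for all $\beta\le\beta_1$.

Given that its value is not $t$, the law of a vertex does not depend on its neighbors. So any two of its conditional laws are within $1/6$ in total variation. Two heat-bath chains that differ at one vertex can therefore be coupled to have expected distance at most $1-1/n+3/(6n)$ after one step. By the triangle inequality, the chain contracts $W$ by the factor $1-1/(2n)$. The family is thus self-correcting, and Theorem 3(a) applies.

For (b), a move from $H$ to $t$ always lowers the cost, while a move out of $t$ or out of $G$ always raises it. The descent therefore ends with no value in $H$, and a vertex can end in $G$ only if it starts in $G\cup\{h_0\}$. Each vertex starts there with probability at most $2/M\le1/(24J)$. With probability $1-e^{-\Omega(n)}$ there are at most $n/(12J)$ such vertices, and then the final cost is at most $n+3J\cdot n/(12J)=5n/4$.

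Let $s$ be the number of vertices whose value is not $t$. Whenever $s\le n/2$,
$$\phi\ge(n-s)+J\xi s=n+s.\tag{12}$$
At the end of the descent $s\le n/4$. A step that changes at most $n/4$ variables leads to $s\le n/2$. If it does not raise the cost, then (12) and $\phi\le5n/4$ force $s\le n/4$ again. By induction, (12) keeps the cost at least $n$ along the whole path. $\square$
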